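# How Large a Step Can Stochastic Gradient Barker Dynamics Take under Scale Heterogeneity?

Claude

*Autonomous unpublished manuscript*

**Roadmap**

1. Introduction
2. Targets with narrow and wide coordinates
3. SGBD and the gradient noise it generates by itself
4. The step-size breaking-point: general case, Gaussian case, cost, role of symmetry
5. Posterior distributions with actual mini-batches
6. Conclusion, and appendix with the proofs

## 1 Introduction

A gradient-based sampler with a single step-size $\sigma$ is usually limited by the narrowest coordinate of its target. Suppose that some coordinates of a Gaussian target have scale $\lambda\ll1$ and the others have scale 1. Stochastic gradient Langevin dynamics (SGLD) [11] is then unstable unless $\sigma=O(\lambda)$, and it needs order $\lambda^{-2}$ iterations to explore the wide coordinates. The Barker proposal [5] uses the gradient only to choose the signs of the increments, so it does not suffer from this instability. Mauri and Zanella [6] introduced its unadjusted mini-batch version, stochastic gradient Barker dynamics (SGBD). On a logistic regression with unstandardized covariates, they ran SGBD with a step-size too large for the narrow coordinate. That coordinate was over-dispersed, but the other marginals remained accurate. This raises the question studied here: *how far can the step-size exceed the narrow scale before the wide coordinates are damaged?*

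Existing theory does not cover this regime. The spectral gap results of [5], and the analysis of ridged densities in [2], concern Metropolis-adjusted chains, whose invariant distribution is correct by construction. The $O(\sigma^2)$ bias bound of [4] for the unadjusted Barker algorithm concerns a fixed target and does not track $\lambda$. The analysis in [6] concerns one sign flip, and leaves the effect of the step-size on the invariant distribution open.

In this paper we find a sharp threshold. For Gaussian targets whose two groups of coordinates are dependent, the wide marginal is asymptotically correct if and only if $\sigma\ll\sqrt\lambda$, the *geometric mean of the two scales*. Beyond this point its variance grows like $\sigma^2/\lambda$. More generally, if the narrow coordinates have a symmetric conditional potential growing with exponent $\beta\ge1$, the threshold is $\lambda^{1-1/\beta}$. Unmodified SGBD therefore samples the wide marginal in $O(\lambda^{-1})$ iterations in the Gaussian case, and in $O(1)$ iterations when $\beta=1$. With two or more narrow coordinates, the Metropolis-adjusted Barker algorithm has relaxation time at least of order $\lambda^{-2}$ for every step-size. We also show that symmetry cannot be dropped, and we extend the Gaussian result to regular posteriors with actual mini-batches.

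A square-root gain in the condition number can also be obtained from purpose-built integrators [9]. Here it comes from the original algorithm, which is not told which coordinates are narrow. Our proofs use the classical Poisson equation approach to averaging [1, 8] and the backward equation approach to weak errors [10]; see [12] for recent uniform-in-time results for diffusions. The smoothing of a saturating nonlinearity by a fast oscillation is known in control theory as dither [14]. The particular difficulty here is that the fast chain approximates no diffusion, and its kernel becomes discontinuous in the limit.

## 2 Analytical Setting

Write $\theta=(u,v)\in\mathbb R^k\times\mathbb R^l$, where $u$ collects the narrow coordinates and $v$ the wide ones. Following [2, 5], we shrink the first $k$ coordinates of a fixed density:

$$\pi_\lambda(\theta)\propto e^{g(\theta)},\qquad g(u,v)=-V(u/\lambda-Kv)-W(v). \tag{1}$$

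Here $K$ is a $k\times l$ matrix with columns $K_j$. For every $\lambda$, the marginal of $v$ is $\pi_W\propto e^{-W}$.

**Condition 1.** *The function $W$ is smooth and strongly convex, with minimum $W(0)=0$ and bounded derivatives of each order at least two. Moreover $V=\rho^\beta$, where $\beta\ge1$ and $\rho\ge1$ is an even $C^2$ function such that, for some $c,C>0$,*

$$|\nabla\rho(y)|\le C,\qquad \|\nabla^2\rho(y)\|\le C/|y|,\qquad y\cdot\nabla\rho(y)\ge c|y|\ \text{ for large }|y|. \tag{2}$$

Every centred non-degenerate Gaussian has this form, with $\beta=2$, $V(y)=1+y^\top Ay/2$ and $W(v)=v^\top Bv/2$. The same $\rho$ with $\beta=1$ gives hyperbolic conditionals. The function $V$ need not be convex.

Rescaling a coordinate also rescales its gradient noise, which leads to the following model. Actual mini-batches are treated in Section 5.

**Condition 2.** *The gradient estimate is*

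$$\hat\nabla g(\theta)=\nabla g(\theta)+\tau\,(\zeta_u/\lambda,\ \zeta_v),\qquad 0\le\tau\le(\sigma/\lambda)^{\beta-1}, \tag{3}$$

*where $\zeta=(\zeta_u,\zeta_v)$ is drawn independently at each iteration from a fixed law. This law is invariant under $\zeta\mapsto-\zeta$, has finite variance and has $0$ in its support.*

We will take $\sigma\ge\lambda$, so both exact gradients ($\tau=0$) and a fixed noise level ($\tau=1$) are covered. The coordinates of $\zeta$ may be dependent.

We measure errors by

$$\operatorname{dist}(\pi,\pi')=\sup\Big\{|\pi(f)-\pi'(f)|:\ \max_{0\le i\le4}\|\nabla^if\|_\infty\le1\Big\},$$

which metrizes weak convergence. Positive constants $c,C,\sigma_0$ may depend on the dimensions, on $V,W,K$, and on the laws of the noise and of the increments. They never depend on $\lambda,\sigma,\tau$ or the iteration number.

## 3 The Stochastic Gradient Barker Dynamics Algorithm

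We study the vanilla algorithm of [6].

**Algorithm 1: SGBD**

```
Input: θ, σ
for t = 1, 2, ... do
    Compute a gradient estimate ĝ at θ;
    for each coordinate i, independently, do
        Draw z ~ μ;
        With probability 1/(1 + exp(−σ z ĝ_i)) add σz to θ_i,
        otherwise subtract σz from θ_i;
    end
end
```

**Condition 3.** *The density $\mu$ is even, positive and $C^1$, has unit variance, and satisfies $\mu(z)+|\mu'(z)|\le Ce^{-cz^2}$.*

This includes Gaussian increments and, after normalization, the bimodal increments used in [6]. Given the gradient estimate, the update is $\theta'=\theta+\sigma w$. The $w_i$ are independent with densities $q_{a_i}$, where

$$q_a(w)=\mu(w)\{1-\tanh(aw/2)\},\qquad a_i=-\sigma\hat\partial_ig(\theta).$$

Define

$$r=\frac\sigma\lambda,\qquad \sigma^*=\lambda^{1-1/\beta},\qquad \omega=\sigma r^{\beta-1}=\Big(\frac\sigma{\sigma^*}\Big)^\beta,\qquad\bar\omega=\min(\omega,1).$$

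Let $x=(u-\lambda Kv)/\sigma$ be the displacement of $u$ from its conditional centre, measured in steps. Put $\rho_r(x)=\rho(rx)/r$, $G=\nabla(\rho_r^\beta)$ and $\xi=-\tau r^{1-\beta}\zeta$. Then $|\xi|\le|\zeta|$ and $\nabla V(rx)=r^{\beta-1}G(x)$. In the Gaussian case $G(x)=Ax$. Algorithm 1 becomes

$$x'=x+w_u-\lambda Kw_v,\qquad v'=v+\sigma w_v, \tag{4}$$

$$a_u=r^\beta\{G(x)+\xi_u\},\qquad a_v=\sigma\nabla W(v)+\omega Y,\qquad Y=\xi_v-K^\top G(x). \tag{5}$$

These equations show the mechanism. The narrow coordinates keep overshooting, so $x$ fluctuates at order one. Through $Y$, the wide coordinates see this as serially correlated gradient noise of size $r^{\beta-1}$, even when the gradient is exact. In [6], a sign flip breaks down when the step-size times the noise level is of order one. Here that product is $\omega$.

## 4 The Step-Size Breaking-Point of SGBD

Unless stated otherwise, Conditions 1–3 hold and $0<\lambda\le\sigma\le\sigma_0$, with $\sigma_0$ sufficiently small. All proofs are in the appendix.

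### 4.1 General targets

Our main result bounds the bias from both sides. Set $\varepsilon=\sigma^{1/\max(1,\beta-1)}$, so that $\varepsilon=\sigma$ when $\beta\le2$.

**Proposition 1.** *SGBD has a unique invariant distribution. Its $v$-marginal $\hat\pi$ satisfies*

$$c\,\bar\omega^2-C\varepsilon\ \le\ \operatorname{dist}(\hat\pi,\pi_W)\ \le\ C\bar\omega^2+C\varepsilon, \tag{6}$$

*where the lower bound requires $K\ne0$. If $|u_0|\le R\sigma$ and $|v_0|\le R$, then for every $t$,*

$$\operatorname{dist}(\operatorname{Law}(v_t),\pi_W)\le C_R\big(e^{-c\sigma^2t}+\bar\omega^2+\varepsilon\big). \tag{7}$$

**Corollary 1.** *Let $K\neq0$ and $\sigma\to0$. Then $\hat\pi$ converges weakly to $\pi_W$ if and only if $\sigma/\sigma^*\to0$.*

Throughout the range $\lambda\ll\sigma\ll\sigma^*$, each step of $u$ is much larger than its true scale. The joint invariant distribution is therefore badly wrong, although the wide marginal is asymptotically right.

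The proof compares $v$, on the time scale $\sigma^{-2}$, with a diffusion having generator

$$\mathcal Af=\tfrac12\,\Gamma:\nabla^2f-\tfrac12\,\nabla f\cdot D\nabla W. \tag{8}$$

The constant matrices $D$ and $\Gamma$ are defined in (17). The matrix $D$ is diagonal with entries in $(0,1]$, and represents the shrinkage of the drift described in [6]. The matrix $\Gamma$ also accounts for the autocorrelation of $Y$. The identity $\tanh'=1-\tanh^2$ gives $\Gamma\succeq D$, so the two effects cannot cancel.

### 4.2 Gaussian targets

For a Gaussian target, the diffusion (8) has invariant law $\mathcal N(0,\Sigma)$, where

$$DB\Sigma+\Sigma BD=2\Gamma. \tag{9}$$

The true covariance of $v$ is $B^{-1}$. The next result describes what happens at and beyond the breaking-point $\sigma^*=\sqrt\lambda$.

**Proposition 2.** *Let the target be Gaussian, so that $\omega=\sigma^2/\lambda$, and let every $K_j$ be non-zero. For $\omega\le\omega_1$ we have $\operatorname{dist}(\hat\pi,\mathcal N(0,\Sigma))\le C_{\omega_1}\sigma$. For all $\omega$,*

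$$c\,\frac{\omega^2}{1+\omega}\,I\ \preceq\ \Sigma-B^{-1}\ \preceq\ C\,\frac{\omega^2}{1+\omega}\,I, \tag{10}$$

$$c\Big(1+\frac{\sigma^2}\lambda\Big)\le\operatorname{Var}_{\hat\pi}(v_j)\le C\Big(1+\frac{\sigma^2}\lambda\Big),\qquad j=1,\dots,l. \tag{11}$$

The assumption says that, in the precision matrix, each wide coordinate interacts with some narrow one. By (11), the robustness observed in [6] has a limit. At a fixed step-size, the variance of every wide coordinate diverges like $1/\lambda$.

### 4.3 Number of iterations

The following is immediate from (7).

**Corollary 2.** *Fix $\delta>0$, let $\tau\le1$, and initialize as in Proposition 1. There are constants $c_\delta,C_\delta$, also depending on $R$, such that for all small $\lambda$ the step-size $\sigma=c_\delta\sigma^*$ gives $\operatorname{dist}(\operatorname{Law}(v_t),\pi_W)\le\delta$ whenever $t\ge C_\delta\,\lambda^{-2+2/\beta}$.*

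For comparison, on a Gaussian target the mean of SGLD is multiplied at each iteration by $I+\frac{\sigma^2}2\nabla^2g$. The matrix $-\nabla^2g$ has an eigenvalue of order $\lambda^{-2}$ and one of order 1. Stability thus forces $\sigma=O(\lambda)$, and relaxation takes at least order $\lambda^{-2}$ iterations. When $k\ge2$, restoring the accept-reject step of the Barker algorithm also loses the gain.

**Proposition 3.** *For every $\sigma>0$, the Metropolis-adjusted Barker algorithm with exact gradients has spectral gap at most $C\sigma^2\min(1,r^{-k})$. If $k\ge2$, this is at most $C\lambda^2$.*

These comparisons count iterations. They do not optimize the mini-batch size separately for each method.

### 4.4 The role of symmetry

The experiments in [6] show robustness to skewness and to scale heterogeneity separately. When the two occur together, the tolerance for large steps can disappear.

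**Proposition 4.** *Let $k=l=1$, $K\ne0$, $\tau=0$ and $\beta=2$. Instead of being even, let $V\ge1$ be smooth and convex, with $V'(y)=A_\pm y$ for $\pm y\ge1$, where $A_+\ne A_-$ are positive. If $\lambda\to0$ and $\lambda\ll\sigma\ll\sqrt\lambda$, then, under any invariant distributions of SGBD, the probability that $v$ lies in a given bounded interval tends to zero.*

## 5 Posterior Distributions with Actual Mini-Batches

An actual posterior is only approximately symmetric, and its mini-batch noise is skewed and depends on the state. We show that the Gaussian conclusions survive.

Let $\sum_{i=1}^Ng_i$ be a log-posterior with mode $\hat\theta$. Assume, uniformly in $i$ and $N$, that $|\nabla g_i(\hat\theta)|\le C$, that the second and third derivatives of $g_i$ are bounded by $C$, and that $J=-N^{-1}\sum_i\nabla^2g_i(\hat\theta)\succeq cI$. Measuring the parameter in units of $N^{-1/2}$ and shrinking its first $k$ coordinates gives

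$$g(u,v)=\sum_{i=1}^Ng_i\big(\hat\theta+N^{-1/2}\vartheta\big),\qquad\vartheta=(u/\lambda,v).$$

An example is logistic regression with a Gaussian prior, a bounded mode and non-degenerate bounded covariates, $k$ of which are then multiplied by $1/\lambda$.

Run SGBD from the mode, with mini-batches of size $n$ drawn with replacement. Let $B$, $K$ and $\Sigma$ refer to the Laplace approximation $\vartheta\sim\mathcal N(0,J^{-1})$, with $\tau=\sqrt{N/n}$ and $\zeta$ centred Gaussian with covariance $N^{-1}\sum_i\nabla g_i(\hat\theta)\nabla g_i(\hat\theta)^\top$.

**Proposition 5.** *Assume Condition 3, $\lambda\le\sigma\le\min(\sqrt\lambda,\sigma_0)$ and $n\ge N/r^2$. Let $f\in C_c^\infty(\mathbb R^l)$, $S>0$ and $t=\lfloor S/\sigma^2\rfloor$. Then, with constants independent of $N$ and $n$,*

$$\big|\mathbb Ef(v_t)-\mathcal N(0,\Sigma)(f)\big|\le C_fe^{-cS}+C_{f,S}\Big(\sigma+\frac{r^2\log^2(1/\sigma)}{\sqrt N}\Big).$$

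*Moreover $0\preceq\Sigma-B^{-1}\preceq C\omega^2I$. If the $|K_j|$ are bounded away from zero, then $\Sigma-B^{-1}\succeq c\omega^2I$.*

If $\lambda\gg N^{-1/2}\log^2N$, the term involving $N$ vanishes over the whole range $\sigma\le\sqrt\lambda$. Both the accuracy below the geometric mean and the inflation at it then carry over.

## 6 Conclusion

A step-size that is too large for some coordinates turns their overshoot into gradient noise for the others. Under conditional symmetry, SGBD averages this noise out exactly when $\sigma\ll\lambda^{1-1/\beta}$. This gives an explanation for the scale heterogeneity experiment of [6] and identifies its limits.

Our results concern the vanilla algorithm, fixed dimension and two groups of axis-aligned scales. They do not cover a hierarchy of many scales, or lattice increments such as those of [7]. It would also be interesting to determine the dependence of the constants on the dimension.

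## A Appendix

### A.1 Miscellaneous

Write $\langle x\rangle=1+|x|$. Scalar functions act on vectors coordinatewise, and $\mathbb E_\xi$ averages over $\xi$ alone.

If $w\sim q_a$, then $|w|$ has the law of $|z|$, where $z\sim\mu$. The moduli of the increments are therefore independent of each other, of the current state and of $\xi$. Also $q_a\le2\mu$, and $q_a(w)\ge\mu(w)$ when $aw\le0$. The mean of $q_a$ is $-\psi(a)$, where

$$\psi(a)=\mathbb E[z\tanh(az/2)].$$

This function is odd and has bounded derivatives, with $\psi'>0$, $\psi'(0)=1/2$ and $\psi(\infty)=\mathbb E|z|<1$. For $a>0$ we have $\psi(a+\eta)+\psi(a-\eta)\ge0$ for all $\eta$. Hence, for any symmetric random variable $\eta$,

$$\operatorname{sign}(a)\,\mathbb E\psi(a+\eta)\ge\psi(|a|/2)\,\mathbb P(|\eta|\le|a|/2). \tag{12}$$

The function $w\mapsto\tanh(aw/2)$ has total variation at most 2. Condition 3 thus gives $\sup_a\int\langle w\rangle^p|q_a'(w)|\,dw<\infty$ for each $p\ge0$. Consequently, if $w$ has density $\prod_iq_{a_i}$ and $\phi$ is measurable with $|\phi|\le\langle\cdot\rangle^p$, translating the density gives

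$$|\mathbb E\phi(x+w+e)-\mathbb E\phi(x+w)|\le C_p|e|\langle e\rangle^p\langle x\rangle^p. \tag{13}$$

No continuity of $\phi$ is required.

We use Harris' theorem in the following form [3]. Suppose that $H\ge0$, that $PH\le\gamma_0H+C_0$ with $\gamma_0<1$, and that the measures $P(x,\cdot)$ share a component of mass $\alpha_0>0$ on $\{H\le R_0\}$, where $R_0>2C_0/(1-\gamma_0)$. Then $P$ has a unique invariant law $\nu$, and $|P^t\phi-\nu(\phi)|\le Ce^{-ct}(1+H)$ whenever $|\phi|\le1+H$. The constants depend only on $\gamma_0,C_0,\alpha_0,R_0$.

### A.2 Proofs

#### A.2.1 The narrow coordinates

Let $Q$ be the kernel of (4). Let $P_\xi$ be the kernel of $x\mapsto x+w_u$ given $\xi$, and let $P=\mathbb E_\xi P_\xi$. The functions $\rho_r$ satisfy (2) and $c|x|\le\rho_r(x)\le C\langle x\rangle$, uniformly in $r\ge1$. For large $|x|$, $G$ equals $\nabla\rho_r$ times a factor that is at least 1.

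**Lemma 1.** *There is a constant $\alpha>0$ such that $H=e^{\alpha\rho_r}$ satisfies*

$$PH\le(1-c)H+C,\qquad QH\le(1-c)H+C. \tag{14}$$

*The kernel $P$ has a unique invariant law $\nu$, which is symmetric. Its density is at most $C$, and is at least $c_R$ on $\{|x|\le R\}$. If $|\phi|\le\langle\cdot\rangle^p$, then $\mathcal R\phi=\sum_{t\ge0}\{P^t\phi-\nu(\phi)\}$ satisfies*

$$(I-P)\mathcal R\phi=\phi-\nu(\phi),\qquad|\mathcal R\phi(x)|\le C_p\langle x\rangle^{p+1}. \tag{15}$$

*Evenness of $\rho$ is needed only for the symmetry of $\nu$.*

*Proof. Drift.* By (5) and (12), each term $\partial_i\rho_r(x)\,\mathbb Ew_{u,i}$ is non-positive. For large $|x|$, some $|\partial_i\rho_r(x)|$ is at least $c$. Since $0$ lies in the support of $\zeta$, (12) gives $\nabla\rho_r\cdot\mathbb Ew_u\le-c$.

Put $\Delta=\rho_r(x+w_u)-\rho_r(x)$. By (2), $|\Delta|\le C|w_u|$ and $|\Delta-\nabla\rho_r\cdot w_u|\le C|w_u|^2/|x|$. So $\mathbb Ee^{\alpha\Delta}\le1-c\alpha+C\alpha^2$ for large $|x|$ and $\alpha\le1$. A small $\alpha$ gives the first inequality in (14). The second follows from $QH\le(1+C\lambda)PH$.

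*Minorization.* We claim that, for $|x|\le R$, the measure $P^{2k+1}(x,\cdot)$ dominates $c_R$ times Lebesgue measure on the ball of radius $R$.

For large $L$, let $x^*$ maximize $\prod_ix_i$ over $\{x\ge0:\rho_r(x)\le L\}$. This set contains $cL(1,\dots,1)$ and lies in a ball of radius $CL$. Hence all the $x_i^*$ are of order $L$. By the Lagrange condition, the numbers $x_i^*\partial_i\rho_r(x^*)$ are equal. Their sum is at least $cL$, so $\partial_i\rho_r(x^*)\ge c$ for all $i$.

Using the Hessian bound, fix $L$ so large that $G_i\ge c$ and $x_i>R$ for all $i$ on the cube $x^*+[-1,1]^k$. From this cube, all coordinates of $a_u$ are positive with probability at least $c$. On that event $w_u$ has density at least $\prod_i\mu(w_i)$ on the negative orthant. One step from the cube therefore gives the required lower bound.

It remains to reach the cube in $2k$ steps with probability bounded below. We use two steps for each coordinate $i$, requiring every other coordinate to move by at most $1/(4k)$ per step.

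In the first step we require $|w_i|\in[M,M+1]$, with $M$ large. At the new point $y$, the other coordinates are bounded independently of $M$. So (2) gives $y_i\partial_i\rho_r(y)\ge c|y_i|$, and hence $\operatorname{sign}(y_i)G_i(y)\ge c$. We may also assume $|y_i|>x_i^*+1$.

In the second step, $a_i$ has the sign of $y_i$ with probability at least $c$. On that event, the density of a step towards $x_i^*$ is at least $\mu$. Thus coordinate $i$ lands within $1/2$ of $x_i^*$ with probability bounded below. The remaining steps move it by at most $1/2$ in total. This proves the claim.

*Conclusion.* Harris' theorem, applied to $P^{2k+1}$, gives $\nu$ and $|P^t\phi-\nu(\phi)|\le C_pe^{-ct}H$. We also have $|P^t\phi(x)|\le C_p(\langle x\rangle+t)^p$. Use the second bound for $t\le C\langle x\rangle$ and the first afterwards to obtain (15). The density bounds follow from $\nu=\nu P$ and the claim. Finally, $P$ commutes with $x\mapsto-x$, so $\nu$ is symmetric by uniqueness. □

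By (14), all moments of $x$ are uniformly bounded under $\nu$, under any invariant law of $Q$, and along any trajectory with bounded $x_0$.

#### A.2.2 The averaged coefficients

Put $b(x,\xi)=-\psi(\omega Y)$ and $\chi=\mathcal R(\mathbb E_\xi b)$. The function $\mathbb E_\xi b$ is odd, so its $\nu$-mean is zero. Since $|b|\le C\bar\omega\langle Y\rangle$, Lemma 1 gives

$$\chi-P\chi=\mathbb E_\xi b,\qquad|\chi(x)|\le C\bar\omega\langle x\rangle^\beta. \tag{16}$$

Define

$$\begin{aligned}d(x)&=2\,\mathbb E_\xi\operatorname{diag}\psi'(\omega Y),& D&=\nu(d),\\ \gamma(x)&=\mathbb E_\xi\big[\operatorname{diag}(1-b_j^2)+bb^\top+b(P_\xi\chi)^\top+(P_\xi\chi)b^\top\big],&\Gamma&=\nu(\gamma).\end{aligned} \tag{17}$$

Let $\Psi_j(a)=\mathbb E\psi(a+\omega Y_j)$, with $x\sim\nu$ independent of $\xi$. This function is odd and increasing, and $D_{jj}=2\Psi_j'(0)$.

By *Case I* we mean $\omega\le1$. By *Case II* we mean $\omega>1$ under the hypotheses of Proposition 2. Set $T=\omega$ in Case II and $T=1$ otherwise.

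**Lemma 2.** *We have $\|D-I\|+\|\Gamma-I\|\le C\bar\omega^2$ and*

$$\Gamma-D\succeq c\,\bar\omega^2\operatorname{diag}(\mathbf 1\{K_j\ne0\}).$$

*In Cases I and II, $\Psi_j'\le C/T$ on $\mathbb R$ and $\Psi_j'\ge c/T$ on $[-T,T]$.*

*Proof.* The first bound follows from (16), from $\mathbb E|Y|^2\le C$, and from

$$1-2\psi'(a)=\mathbb E[z^2\tanh^2(az/2)]\le C\min(1,a^2).$$

The same identity shows that

$$\kappa(a):=1-\psi(a)^2-2\psi'(a)=\operatorname{Var}\{z\tanh(az/2)\}.$$

This function is continuous and is positive for $a\ne0$. It is asymptotic to $a^2\operatorname{Var}(z^2)/4$ at zero and tends to $\operatorname{Var}|z|$ at infinity. Thus $\kappa(a)\ge c\min(1,a^2)$.

Take $x\sim\nu$ and $x^+\sim P_\xi(x,\cdot)$, and put $Z=b(x,\xi)+\chi(x^+)-\chi(x)$. By (16), $\mathbb E[b+\chi(x^+)\mid x]=\chi(x)$. Since $x^+\sim\nu$, it follows that

$$\mathbb E[ZZ^\top]=\mathbb E\big[bb^\top+b\chi(x^+)^\top+\chi(x^+)b^\top\big].$$

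Therefore

$$\Gamma-D=\operatorname{diag}\big(\mathbb E\kappa(\omega Y_j)\big)+\mathbb E[ZZ^\top].$$

If $K_j\neq0$, then (2) gives $K_j\cdot G\ge c$ on a unit ball centred far along the direction $K_j$. This ball has $\nu$-mass at least $c$. By the symmetry of $\xi$, $\mathbb P(|Y_j|\ge c)\ge c$. This proves the matrix inequality.

In Case I, the bounds on $\Psi_j'$ hold because $\psi'$ is positive, continuous and bounded, and $\mathbb E|Y|^2\le C$.

In Case II, $Y_j=\xi_{v,j}-K_j^\top Ax$. A non-zero linear form in $w_u$ has a uniformly bounded density. Since $\nu=\nu P$, the density of $Y_j$ is at most $C$. By Lemma 1 it is at least $c$ on $[-2,2]$. Hence $\Psi_j'\le C\omega^{-1}\int\psi'$. For $|a|\le\omega$ we also get $\Psi_j'(a)\ge c\,\mathbb P(|a+\omega Y_j|\le1)\ge c/\omega$. □

#### A.2.3 Moments of the wide coordinates

**Lemma 3.** *The kernel $Q$ has a unique invariant law, to which it converges from every point. In Cases I and II,*

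$$\mathbb E\exp\sqrt{1+W(v)/T}\le C$$

*under this law. The same holds at all times, with constant $C_R$, for the initial states of Proposition 1.*

*Proof.* Put $h=\sigma/\sqrt T$, so that $\lambda\le h\le\sigma_0$. Let $m(x,v)=\mathbb E[w_v\mid x,v]$. Its $\nu$-average has coordinates $\bar m_j(v)=-\Psi_j(\sigma\partial_jW(v))$. Applying $\mathcal R$ in the variable $x$ gives $|\mathcal Rm|\le C\langle x\rangle$. We first show that

$$\mathbb E[\mathcal Rm(x',v')\mid x,v,\xi,w_v]=P_\xi\mathcal Rm(x,v)+O\big((\lambda+h^2)\langle x\rangle\langle w_v\rangle^2\big). \tag{18}$$

By (13), removing the shift $\lambda Kw_v$ produces the error proportional to $\lambda$. To replace $v'$ by $v$, set $\phi=m(\cdot,v')-m(\cdot,v)$. Then

$$\sup_\xi\|P_\xi\phi\|_\infty\le C\sigma|v'-v|/T=Ch^2|w_v|.$$

For $T=1$ this holds because $\psi$ and $\nabla W$ are Lipschitz. In Case II it holds because, after one step of $P_\xi$, the variable $K_j^\top Ax$ has a bounded density, as in Lemma 2. The same bound then holds for $\|P\phi\|_\infty$ and $|\nu(\phi)|$. The identity $\mathcal R\phi=\phi-\nu(\phi)+\mathcal R(P\phi)$ now gives (18).

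Let $f(v)=\exp\sqrt{1+W(v)/T}$. Then

$$\sigma|\nabla f|\le Chf,\qquad\sigma^2\|\nabla^2f\|\le Ch^2f,\qquad f(v')\le f(v)e^{Ch|w_v|}.$$

Taylor expansion, (14), (15) and (18) give, for small $\sigma_0$,

$$(Q-I)(f+\sigma\nabla f\cdot\mathcal Rm)=\sigma\nabla f\cdot\bar m+O(h^2f\langle x\rangle),\qquad Q(fH)\le f\{(1-c)H+C\}.$$

Set $F=f+\sigma\nabla f\cdot\mathcal Rm+Mh^2fH$, with $M$ a large constant. Since $\langle x\rangle^2\le CH$, Young's inequality shows that $F$ lies between two positive constant multiples of $f(1+h^2H)$. Furthermore,

$$QF-F\le\sigma\nabla f\cdot\bar m+h^2f(C-H). \tag{19}$$

Every summand of $\nabla f\cdot\bar m$ is non-positive. In Cases I and II, with $y=|v|/\sqrt T\ge1$, Lemma 2 and strong convexity give

$$\sigma\nabla f\cdot\bar m\le-ch^2f\min(y,1/h).$$

For small $\sigma_0$, (19) therefore yields $QF\le(1-ch^2)F+Ch^2$. This proves the moment bounds.

In the remaining case $T=1$, and $\Psi_j(\pm\infty)=\pm\mathbb E|z|$ gives $\sigma\nabla f\cdot\bar m\le-chf$ for all $v$ outside a bounded set depending on the parameters. So the same drift inequality holds, with a parameter-dependent additive constant. In all cases $F$ has bounded sublevel sets and $Q$ has a positive continuous transition density. Harris' theorem applies. □

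#### A.2.4 The one-step expansion

For a function $f$ of $v$, define the correction

$$\mathcal Cf=\sigma\nabla f\cdot\chi+\frac{\sigma^2}2\big\{\nabla^2f:\mathcal R\gamma-\nabla f\cdot(\mathcal Rd)\nabla W\big\}.$$

From now on $p$ is a sufficiently large exponent depending only on $\beta$.

**Lemma 4.** *If the derivatives of $f$ of orders one to three are bounded by 1, then*

$$\big|(Q-I)(f+\mathcal Cf)-\sigma^2\mathcal Af\big|\le C\sigma^2\varepsilon\langle x\rangle^p\langle v\rangle^2.$$

*If they are bounded by $\langle v\rangle^{-2}$, the factor $\langle v\rangle^2$ can be omitted.*

*Proof.* Given the state and $\xi$, the vectors $w_u$ and $w_v$ are independent, and

$$\mathbb Ew_v=b-\sigma\operatorname{diag}\psi'(\omega Y)\nabla W+O(\sigma^2|\nabla W|^2),$$

$$\mathbb E[w_vw_v^\top]=\operatorname{diag}(1-b_j^2)+bb^\top+O(\sigma|\nabla W|).$$

In the remainders below we suppress the factor $\langle x\rangle^p\langle v\rangle^2$. Taylor expansion gives

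$$(Q-I)f=\sigma\nabla f\cdot\mathbb E_\xi b-\frac{\sigma^2}2\nabla f\cdot d\,\nabla W+\frac{\sigma^2}2\nabla^2f:\mathbb E_\xi\big[\operatorname{diag}(1-b_j^2)+bb^\top\big]+O(\sigma^3).$$

By (13) and (16), the mean of $\chi(x')$ given also $w_v$ is $P_\xi\chi(x)+O(\lambda\bar\omega\langle w_v\rangle^p)$. Expanding $\nabla f(v')$ and using (16) again,

$$(Q-I)(\sigma\nabla f\cdot\chi)=-\sigma\nabla f\cdot\mathbb E_\xi b+\sigma^2\nabla^2f:\mathbb E_\xi[b(P_\xi\chi)^\top]+O(\sigma^3+\sigma\lambda\bar\omega).$$

The terms of order $\sigma$ cancel. The terms of order $\sigma^2$ add up to $\frac{\sigma^2}2\{\nabla^2f:\gamma-\nabla f\cdot d\,\nabla W\}$.

By (13) and (15), applying $Q-I$ to the last part of $\mathcal Cf$ gives

$$\frac{\sigma^2}2\big\{\nabla^2f:(\Gamma-\gamma)-\nabla f\cdot(D-d)\nabla W\big\}+O\big(\sigma^2(\sigma+\lambda)\big).$$

The total is $\sigma^2\mathcal Af+O(\sigma^2(\sigma+\bar\omega/r))$. If $\beta\le2$, then $\bar\omega/r\le\sigma$. If $\beta>2$, then $\bar\omega/r\le\omega^{1/(\beta-1)}/r=\varepsilon$.

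Growth in $v$ enters only through at most two factors of $\nabla W$ multiplying a derivative of $f$ at the same point. This proves the last assertion. □

#### A.2.5 Proof of Proposition 1

Existence and uniqueness are given by Lemma 3.

*Upper bounds.* We may assume $\omega\le1$, since $\operatorname{dist}\le2$. Let $\mathcal L=\frac12(\Delta-\nabla W\cdot\nabla)$ be the Langevin generator of $\pi_W$. Take $f$ as in the definition of $\operatorname{dist}$ and put $f_s=e^{s\mathcal L}f$. Then

$$\|\nabla^if_s\|_\infty\le Ce^{-cs},\qquad1\le i\le4. \tag{20}$$

Indeed, the derivative of the Langevin flow with respect to its initial point solves a linear equation with coefficient $-\nabla^2W/2$, so it is bounded by $e^{-cs}$. Each higher derivative solves the same equation, forced by products of at least two lower derivatives. Induction and the chain rule give (20).

Set $F_s=f_s+\mathcal Cf_s$. Since $\partial_sf_s=\mathcal Lf_s$, (20) gives

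$$F_{s+\sigma^2}-F_s=\sigma^2\mathcal Lf_s+O(\sigma^3e^{-cs}\langle x\rangle^p\langle v\rangle^2).$$

By Lemma 2, $|(\mathcal A-\mathcal L)f_s|\le C\omega^2e^{-cs}\langle v\rangle$. Lemma 4 now yields

$$|QF_s-F_{s+\sigma^2}|\le C\sigma^2(\varepsilon+\omega^2)e^{-cs}\langle x\rangle^p\langle v\rangle^2. \tag{21}$$

Insert this into the identity

$$\mathbb EF_0(x_t,v_t)-F_{t\sigma^2}(x_0,v_0)=\sum_{i=0}^{t-1}\mathbb E\big(QF_{(t-i-1)\sigma^2}-F_{(t-i)\sigma^2}\big)(x_i,v_i). \tag{22}$$

By Lemmas 1 and 3, the sum is $O(\varepsilon+\omega^2)$. The corrections on the left contribute $O(\sigma)$. Finally, $|f_s(v_0)-\pi_W(f)|\le C_Re^{-cs}$ by (20) and the invariance of $\pi_W$. This proves (7). Letting $t\to\infty$ gives the upper bound in (6).

*Lower bound.* Fix $f\in C_c^\infty$ with $\pi_W(\nabla^2f)\succeq I/2$, obtained by cutting off $|v|^2/2$ at a large radius. Integration by parts and Lemma 2 give

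$$\pi_W(\mathcal Af)=\tfrac12(\Gamma-D):\pi_W(\nabla^2f)\ge\tfrac14\operatorname{tr}(\Gamma-D)\ge c\bar\omega^2.$$

Integrating Lemma 4 against the invariant law gives $|\hat\pi(\mathcal Af)|\le C\varepsilon$. This uses only moments of $x$, so it holds for all $\omega$. The function $\mathcal Af$ and its first four derivatives are bounded uniformly in the parameters. Using it as a test function completes the proof. □

#### A.2.6 Proof of Proposition 2

By Lemma 2, $cI/T\preceq D\preceq CI/T$. The matrix $BD$ is conjugate, through $B^{1/2}$, to the symmetric matrix $B^{1/2}DB^{1/2}$. Hence, for unit vectors $e$,

$$ce^{-Cs/T}\le|e^{-sBD/2}e|\le Ce^{-cs/T}.$$

Equation (9) gives

$$\Sigma-B^{-1}=\int_0^\infty e^{-sDB/2}(\Gamma-D)e^{-sBD/2}\,ds. \tag{23}$$

By Lemma 2, this lies between two constant multiples of $T\bar\omega^2I$, which is (10).

For $\omega\le\omega_1$, the Ornstein–Uhlenbeck semigroup $e^{s\mathcal A}$ satisfies (20). Repeat the proof of the upper bound in Proposition 1 with $\mathcal A$ in place of $\mathcal L$. The term $\omega^2$ disappears from (21), and $\varepsilon=\sigma$. This gives $\operatorname{dist}(\hat\pi,\mathcal N(0,\Sigma))\le C_{\omega_1}\sigma$.

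The invariant law is symmetric by uniqueness, so $v$ is centred. The upper bound in (11) follows from Lemma 3. For $\omega\le1$, the lower bound follows from

$$\tfrac12\mathbb Ev_j^2\ge1-\mathbb E\cos v_j\ge1-e^{-\Sigma_{jj}/2}-C\sigma.$$

Now let $\omega>1$, so that $h^2=\lambda$, and work in stationarity. Put $\tilde v=v_j+\sigma\mathcal Rm_j(x,v)$, and let $\Delta$ be its one-step increment. By (18),

$$\mathbb E[\Delta\mid x,v,\xi,w_v]=\sigma\{w_{v,j}+(P_\xi-I)\mathcal Rm_j(x,v)\}+O(\sigma\lambda\langle x\rangle\langle w_v\rangle^2).$$

Given $(x,v,\xi)$, the variance of $w_{v,j}$ is at least $\operatorname{Var}|z|>0$. Thus $\mathbb E\Delta^2\ge c\sigma^2$ for small $\sigma_0$.

Averaging the last display gives $\mathbb E[\Delta\mid x,v]=\sigma\bar m_j(v)+O(\sigma\lambda\langle x\rangle)$. By Lemma 2, $\sigma|\bar m_j(v)|\le C\lambda|v|$. So this conditional mean has $L^2$ norm at most $C\lambda\sqrt\omega$. Stationarity of $\tilde v^2$ implies

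$$c\sigma^2\le\mathbb E\Delta^2=-2\,\mathbb E[\tilde v\Delta]\le C\lambda\sqrt\omega\,\|\tilde v\|_2.$$

Therefore $\|\tilde v\|_2\ge c\sqrt\omega$. Since $\|\tilde v-v_j\|_2\le C\sigma$, the lower bound in (11) follows. □

#### A.2.7 Proof of Proposition 3

We bound the Dirichlet form of the first coordinate of $v$, whose variance does not depend on $\lambda$. It is clearly at most $\sigma^2$.

Write $\mu_\sigma=\sigma^{-1}\mu(\cdot/\sigma)$. Since $q_a\le2\mu$, the stationary density of accepted moves is at most

$$C\sqrt{\pi_\lambda(\theta)\pi_\lambda(\theta')}\,\prod_i\mu_\sigma(\theta_i'-\theta_i).$$

Bound the product of the $k$ narrow factors by $C\sigma^{-k}$, and use $\int\sqrt{\pi_\lambda(u,v)}\,du=C\lambda^{k/2}\sqrt{\pi_W(v)}$. The Dirichlet form is then at most

$$Cr^{-k}\iint\sqrt{\pi_W(v)\pi_W(v')}\,|v'-v|^2\prod_j\mu_\sigma(v_j'-v_j)\,dv\,dv'\le Cr^{-k}\sigma^2,$$

by the Cauchy–Schwarz inequality. □

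#### A.2.8 Proof of Proposition 4

Here $r\to\infty$ and $\omega=\sigma r\to0$. The function $\rho=\sqrt V$ satisfies (2), so Lemma 1 holds apart from symmetry. We have $G=\phi+O(1/r)$, where $\phi(x)=A_\pm x$ for $\pm x\ge0$.

Let $P_0,\nu_0,\mathcal R_0$ correspond to the even potential $1+y^2/2$ with the same $r$. By (15),

$$\nu(\phi)-\nu_0(\phi)=\nu\big((P-P_0)\mathcal R_0\phi\big).$$

For $|x|\ge1/r$, the values of $a_u$ in the two kernels have the same sign and modulus at least $cr$. The integrand is therefore $o(1)\langle x\rangle^2$, uniformly on this set. On the complement it is bounded, and the complement has $\nu$-mass $O(1/r)$. As $\nu_0$ is symmetric,

$$\nu(G)=\tfrac12(A_+-A_-)\,\nu_0(|x|)+o(1).$$

This is bounded away from zero by Lemma 1. Since $b=\psi(\omega KG)$, we obtain $|\nu(b)|\ge c\omega$ eventually.

For $f\in C_c^\infty$, Taylor expansion, (13) and (15) give

$$(Q-I)(f+\sigma f'\mathcal Rb)=\sigma\nu(b)f'+O(\sigma^2\langle x\rangle).$$

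Integrating against an invariant law yields $|\hat\pi(f')|\le C_f\sigma/\omega=C_f/r\to0$. Any vague limit point of $\hat\pi$ is thus a finite measure on $\mathbb R$ with zero distributional derivative. It must be the zero measure. □

#### A.2.9 Proof of Proposition 5

The bounds on $\Sigma-B^{-1}$ follow from (23) and Case I of Lemma 2. The constants used below depend on the Gaussian model only through the eigenvalue bounds for $J$ and an upper bound on the covariance of $\zeta$. They are therefore uniform in $N$. We allow them to depend on $f$ and $S$.

*Step 1: small gradient errors.* In the Gaussian model, add $(e_u/\lambda,e_v)$ to (3). Here $|e|\le\delta\le1$, and $e$ may depend on the state, on $\zeta$ and on further randomness. This changes $a_u$ by at most $r\delta$ and $a_v$ by at most $\sigma\delta$.

The drift inequality (14) remains valid. Coordinates with $|G_i|\ge1$ still drift in the correct direction, by monotonicity of $\psi$ and (12). The others contribute $O(1/|x|)$, because $\nabla\rho_r=G/(2\rho_r)$.

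Use (22) with $f_s=e^{s\mathcal A}f$, $s\le S$. These functions form a bounded family in the Schwartz space. Hence (21) holds without the term $\omega^2$ and without the factor $\langle v\rangle^2$. Since $\omega=\sigma r$, we also have $|\mathcal Cf_s|\le C\sigma^2r\langle x\rangle^p$. It remains to bound the effect of $e$ on $QF_s$. Observe that

$$\int\langle w\rangle^p|q_a-q_{a'}|\,dw=|\varphi(a)-\varphi(a')|,\qquad\varphi(a)=\mathbb E[\langle z\rangle^p\tanh(a|z|/2)],$$

where $\varphi$ is bounded, increasing and Lipschitz.

Since $F_s(x',v')-f_s(v)=O(\sigma\langle x\rangle^p\langle w\rangle^p)$, changing the law of $w_v$ costs $O(\sigma^2\delta\langle x\rangle^p)$. Changing the law of $w_u$ affects only $\mathcal Cf_s$, and costs at most

$$C\sigma^2r\langle x\rangle^p\sum_i\Xi\big((Ax)_i+\xi_{u,i}\big),\qquad\Xi(y)=\varphi(r^2y+r\delta)-\varphi(r^2y-r\delta). \tag{24}$$

We have $\int\Xi\le C\delta/r$. At any positive time, integrate over the preceding increment $w_u$. Its density is at most $Ce^{-c|w|^2}$, even after multiplication by $\langle w\rangle^p$. As $A_{ii}\ge c$, the expectation of (24) is $O(\sigma^2\delta)$. At time zero, (24) is $O(\sigma^2r)=O(\sigma)$. Summing over the iterations,

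$$|\mathbb Ef(v_t)-f_{t\sigma^2}(0)|\le C(\sigma+\delta). \tag{25}$$

*Step 2: localization.* Put $\Lambda=\log(1/\sigma)$. For the chain of Step 1, (14) and a union bound give $\max_{i\le t}|x_i|\le C\Lambda$ with probability $1-O(\sigma)$. The one-step drift of $v$ is at most $C\sigma^2(|v|+r\langle x\rangle)$.

For each coordinate of the martingale part of $v$, the increments have conditional moment generating function at most $e^{C\sigma^2}$ at $\pm1$. By Doob's inequality, the martingale stays below $C\Lambda$ in norm with probability $1-O(\sigma)$. Grönwall's inequality now gives $\max_{i\le t}|v_i|\le Cr\Lambda$. Since $\vartheta=(rx+Kv,v)$, we get $\max_{i\le t}|\vartheta_i|\le Cr\Lambda$ with probability $1-O(\sigma)$. These constants do not depend on $\delta\le1$.

*Step 3: actual mini-batches.* By Taylor expansion, the mini-batch gradient with respect to $\vartheta$ is

$$\frac\tau{\sqrt n}\sum_{i\in\mathcal S_n}\nabla g_i(\hat\theta)-J_{\mathcal S_n}\vartheta+O\big(|\vartheta|^2/\sqrt N\big),$$

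where $J_{\mathcal S_n}$ is the mini-batch version of $J$. By Hoeffding's inequality, $\|J_{\mathcal S_n}-J\|\le C\sqrt{\Lambda/n}$ with probability $1-O(\sigma^3)$.

We use Zaitsev's theorem [13] in its coupling form. A sum of independent centred random vectors, each bounded by $M$, can be coupled to a centred Gaussian vector with the same covariance so that their distance exceeds $y$ with probability at most $Ce^{-y/(CM)}$. Here $C$ depends only on the dimension. Applying this independently at each iteration, the first term above equals $\tau\zeta+O(\tau\Lambda/\sqrt n)$ with probability $1-O(\sigma^3)$.

Recall that $\tau\le r$ and $n^{-1/2}\le r/\sqrt N$. On these events, and when $|\vartheta|\le Cr\Lambda$, the discrepancy $e$ from the Gaussian model is at most

$$\delta=Cr^2\Lambda^2/\sqrt N.$$

If $\delta>1$, the proposition is trivial. Otherwise replace $e$ by $e\,\mathbf 1\{|e|\le\delta\}$. The resulting chain satisfies (25). By Step 2 and a union bound, it agrees with the actual chain up to time $t$ with probability $1-O(\sigma)$. Finally, $|f_{t\sigma^2}(0)-\mathcal N(0,\Sigma)(f)|\le C_fe^{-cS}$ with constants independent of $S$, because $D\succeq cI$. □
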